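\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RPSQP}{\texttt{RP-SQP}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\xin}{x_{\mathrm{in}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\hub}{hub}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Solve}{Solve}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{The Optimal Number of Jacobian--Vector Products for Equality Constrained Optimization, Attained by Variance Reduced SQP with a Recycled Preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}
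\maketitle

\begin{abstract}
We determine how many Jacobian--vector products are needed to find an $\epsilon$-stationary point of a nonconvex finite-sum problem with $m$ nonlinear equality constraints. If the constraint Jacobian is Lipschitz continuous and has singular values in $[\sigma,\kappa\sigma]$, the answer is
\[
\Theta\big(\min\{\kappa\epsilon^{-2},\ m+\epsilon^{-2}+\sqrt m\,\epsilon^{-3/2}\}\big).
\]
The two standard ways of computing sequential quadratic programming (SQP) steps use $m\epsilon^{-2}$ and $\kappa\epsilon^{-2}$ products. Our upper bound is attained by a variance reduced SQP method that reuses a regularized preconditioner. The method evaluates $O(N+\sqrt N\epsilon^{-2})$ gradients of the $N$ component functions, starts from an arbitrary point, and has no merit parameter. The lower bound holds for all randomized algorithms, with unrestricted memory. If smoothness is measured by the sum of the Lipschitz constants of the constraint gradients, the term $\sqrt m\,\epsilon^{-3/2}$ disappears and one matrix factorization suffices for the whole run.
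\end{abstract}

\section{Introduction}\label{sec.intro}

We study the cost of solving
\begin{equation}\label{prob}
\min_{x\in\R^n}\ f(x)=\frac1N\sum_{i=1}^N f_i(x)\quad\text{s.t.}\quad c(x)=0,
\end{equation}
where the functions $f_i:\R^n\to\R$ and $c:\R^n\to\R^m$ are smooth and need not be convex. We have in mind problems in which $N$ and $m$ are both large and the constraint Jacobian $J$ is ill conditioned, as happens when a model is fitted to data subject to a discretized differential equation.

Stochastic sequential quadratic programming (SQP) methods \cite{BCRZ,COR} combine an estimate of $\nabla f$ with a linearization of $c$. Berahas, Shi, Yi and Zhou \cite{BSYZ} brought variance reduction into this framework. They report an $O(N+N^{2/3}\epsilon^{-2})$ bound, conditional on the merit parameter having settled at a small enough value. Recursive gradient estimators have since been combined with penalty functions \cite{LMX} and with step decompositions \cite{CSWX}. These works make the objective cheap, and the cost of the constraints remains. The method of \cite{BSYZ} solves a linear system involving the current Jacobian after every mini-batch. Its authors describe this expense as the price of avoiding the ill-conditioning of penalty methods. We ask how much of this price has to be paid.

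The natural unit of cost is a \emph{sweep}, which returns $c(x)$, one product $J(x)v$ and one product $J(x)^Ty$. With automatic differentiation, a sweep costs a constant multiple of one evaluation of $c$. An SQP step can be computed by forming the Jacobian, which takes $m$ sweeps. It can also be computed by a Krylov method, which takes on the order of $\kappa$ sweeps, where $\kappa$ bounds the condition number of $J$. Since $\epsilon^{-2}$ steps are needed, this gives $\min\{m,\kappa\}\epsilon^{-2}$ sweeps. Analyses of inexact SQP methods \cite{CRZ,OT,SR} specify how accurately each system must be solved, but to our knowledge they do not improve this total.

For linear constraints, lower bounds of order $\kappa\epsilon^{-2}$ are known for restricted classes of first-order methods when $m$ may be arbitrarily large \cite{SH,LLX}. For a single linear system, Krylov methods are optimal among randomized algorithms in high dimension \cite{DEM,Sha}; see also \cite{BHSW,WF}. These results leave open how much information can be carried from one system to the next as the Jacobian changes. Doing so is common in practice, through lagged preconditioners \cite{KK} and adjoint quasi-Newton updates \cite{GW}. The closest complexity result that we know is for unconstrained problems, where reusing Hessians saves a factor equal to the square root of the dimension \cite{DCJ}.

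\subsection{Contributions}

Our bounds involve a number $r\in[1,m]$, the effective rank of the changes in $J$ (Assumption~\ref{ass.main}). One can always take $r=m$. Under the smoothness condition of \cite{BSYZ} one has $r=1$. Table~\ref{tab} summarizes the results.
\begin{itemize}
\item \textbf{Algorithmic.} We give a variance reduced SQP method with a recycled preconditioner (\RPSQP). The preconditioner approximates $JJ^T$ plus a multiple of the identity. A larger multiple makes each linear solve slower and keeps the preconditioner valid over a longer distance. We balance the two effects, and we repair the preconditioner by rank-one updates. The Jacobian is never stored.
\item \textbf{Upper bound.} The number of sweeps is $O(m+\epsilon^{-2}+\sqrt{\bar r}\,\epsilon^{-3/2})$, where $\bar r\le m$ exceeds $r$ by at most a logarithmic factor (Theorem~\ref{thm.upper}). Thus, for small $\epsilon$, an SQP iteration costs a constant number of sweeps on average, and this constant depends on neither $m$ nor $\kappa$. The method uses $O(N+\sqrt N\epsilon^{-2})$ component gradients, the order that is optimal without constraints \cite{FLLZ,PTJ}. Both counts cover the whole run.
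\item \textbf{Lower bound.} Every randomized algorithm needs $\Omega(\min\{\kappa\epsilon^{-2},\,m+\epsilon^{-2}+\sqrt r\,\epsilon^{-3/2}\})$ sweeps, even if the objective is linear and known (Theorem~\ref{thm.lower}). This is our main result. It matches the upper bound up to a constant for $r=1$ and $r=m$, and up to the square root of a logarithm otherwise. The proof shows that a sequence of least-squares problems with one $d\times d$ matrix stays hard until $\Omega(d)$ products have been spent. It then uses the curvature of the constraints to replace the matrix before that point is reached.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Orders of the cost of reaching $\|\nabla f(x)+J(x)^Ty\|\le\epsilon$ and $\|c(x)\|\le\epsilon^2$, with the other problem constants fixed. The first row applies after the merit parameter has settled.}\label{tab}
\begin{tabular}{lcc}
\toprule
\textbf{Method} & \textbf{Component gradients} & \textbf{Sweeps}\\
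\midrule
\cite{BSYZ}, forming the Jacobian & $N+N^{2/3}\epsilon^{-2}$ & $m\epsilon^{-2}$\\
No preconditioner (Option I) & $N+\sqrt N\epsilon^{-2}$ & $\kappa\epsilon^{-2}$\\
\RPSQP, $r=m$ (Option II) & $N+\sqrt N\epsilon^{-2}$ & $m+\epsilon^{-2}+\sqrt m\,\epsilon^{-3/2}$\\
\RPSQP, $r=1$ (Option III) & $N+\sqrt N\epsilon^{-2}$ & $m+\epsilon^{-2}$\\
\midrule
Lower bound & & $\min\{\kappa\epsilon^{-2},\,m+\epsilon^{-2}+\sqrt r\,\epsilon^{-3/2}\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}

Section~\ref{sec.ass} defines the problem class and the cost model. Section~\ref{sec.alg} describes the method, and Section~\ref{sec.conv} analyzes it. The lower bound is proved in Section~\ref{sec.lower}. Section~\ref{sec.final} discusses what remains open.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The pseudoinverse of $J$ is $J^\dagger$, and $\Pi_V$ is the orthogonal projector onto a subspace $V$. A subscript $t$ denotes evaluation at the iterate $x_t$, as in $J_t=J(x_t)$. From here on, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants, except in Corollary~\ref{cor.main}.

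\section{Assumptions and Algorithm Preliminaries}\label{sec.ass}

The upper and lower bounds concern the following class of problems. The starting point is denoted by $\xin$, and $f_*:=\inf\{f(x):c(x)=0\}$.

\begin{assumption}\label{ass.main}
There are positive numbers $L,G,\sigma,\Gamma,\Delta$, and numbers $\kappa\ge1$ and $r\in[1,m]$, such that for all $x,x'\in\R^n$:
\begin{enumerate}
\item[(a)] each $\nabla f_i$ is $L$-Lipschitz continuous, and $\|\nabla f(x)\|\le G$;
\item[(b)] $\sigma^2I\preceq J(x)J(x)^T\preceq\kappa^2\sigma^2I$;
\item[(c)] $\|J(x)-J(x')\|\le\Gamma\|x-x'\|$ and $\|J(x)-J(x')\|_*\le r\Gamma\|x-x'\|$;
\item[(d)] $f(\xin)-f_*\le\Delta$ and $G\|c(\xin)\|/\sigma\le\Delta$.
\end{enumerate}
\end{assumption}

\begin{remark}
The first inequality in (c) implies the second with $r=m$. It also implies the second if at most $r$ of the constraints are nonlinear. In \cite{BSYZ}, each $\nabla c_i$ is $\gamma_i$-Lipschitz continuous and $\Gamma=\sum_i\gamma_i$. The nuclear norm of a matrix is at most the sum of the norms of its rows, so (c) then holds with $r=1$.
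\end{remark}

Let $\Lag(x,y):=f(x)+y^Tc(x)$. We call $(x,y)$ an \emph{$(\epsilon,\delta)$-KKT point} if
\[
\|\nabla f(x)+J(x)^Ty\|\le\epsilon\quad\text{and}\quad\|c(x)\|\le\delta .
\]
We assume that $\epsilon\le G$, and we define
\begin{equation}\label{eq.TP}
\rho:=\frac\sigma\Gamma,\qquad \ell:=L+\frac G\rho,\qquad T:=\frac{\ell\Delta}{\epsilon^2},\qquad P:=\frac{\Delta}{\rho\epsilon}\le T .
\end{equation}
Here $\ell$ is the smoothness of the Lagrangian, and $T$ is the usual number of iterations of a first-order method. The Jacobian changes by at most $\sigma$ over a distance $\rho$. A descent path of slope $\epsilon$ has length at most $\Delta/\epsilon$, and $P$ is this length in units of $\rho$.

An algorithm knows the constants in Assumption~\ref{ass.main} and has two oracles. A \emph{component gradient} maps $(i,x)$ to $(f_i(x),\nabla f_i(x))$. A \emph{sweep} maps $(x,v,y)$ to $(c(x),J(x)v,J(x)^Ty)$. Arithmetic is exact.

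\section{Variance Reduced SQP with a Recycled Preconditioner}\label{sec.alg}

The method keeps an invertible matrix $W\in\R^{m\times m}$ and uses a parameter $\omega\ge1$. Given $x$ and $a\in\R^m$, let $\Solve(x,a):=W^Tu$, where $u$ is the result of $\lceil10\omega\rceil$ conjugate gradient (CG) iterations, started at zero, on
\[
WJ(x)J(x)^TW^Tu=Wa .
\]
This takes $O(\omega)$ sweeps. A \emph{Newton step toward $a$} replaces $x$ by $x-J(x)^T\Solve(x,c(x)-a)$.

There are three options for $W$. \textbf{Option I} uses $W=I$ and $\omega=\kappa$. The other two keep
\begin{equation}\label{eq.B}
B(x):=WM(x)W^T,\qquad\text{where}\quad M(x):=J(x)J(x)^T+\omega^2\sigma^2I,
\end{equation}
close to the identity. They begin by forming $M(\xin)$ with $2m$ sweeps and taking $W$ to be the inverse of its Cholesky factor, so that $B(\xin)=I$. They \emph{renew} $W$ at the current point $x$ whenever the steps taken since the last renewal have total length at least $\omega\rho/20$.

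\textbf{Option II} renews $W$ by forming and factoring $M(x)$. \textbf{Option III} instead repeats the following steps, in which the power method is run for $O(\log(2mT))$ iterations from a random start.
\begin{enumerate}
\item Run the power method on $B(x)$ to get a unit vector $v$. If $v^TB(x)v>1.1$, go to step 3.
\item Run the power method on $2I-B(x)$ to get a new unit vector $v$. If $v^TB(x)v\ge0.9$, stop.
\item With $\mu:=v^TB(x)v$, replace $W$ by $\big(I+(\mu^{-1/2}-1)vv^T\big)W$, and return to step 1.
\end{enumerate}
Let $\bar r:=m$ for Option II and $\bar r:=r\log(2mT)$ for Option III. Both options use
\begin{equation}\label{eq.omega}
\omega:=\max\big\{1,\sqrt{\bar rP/T}\big\}.
\end{equation}

We now describe the main iteration. Set
\[
\theta:=10^{-3},\qquad h:=\theta\epsilon/\ell,\qquad K:=\lceil T/\theta^2\rceil,\qquad b:=\lceil\sqrt N\rceil .
\]
If $b$ divides $t$, let $\tilde g_t:=\nabla f(x_t)$. Otherwise draw a batch $I_t$ of $b$ independent uniform indices and let
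\begin{equation}\label{eq.sarah}
\tilde g_t:=\tilde g_{t-1}+\frac1b\sum_{i\in I_t}\big(\nabla f_i(x_t)-\nabla f_i(x_{t-1})\big).
\end{equation}
Let $\bar g_t$ be the projection of $\tilde g_t$ onto the ball of radius $G$ about zero, and let $D_t:=\|\bar g_t-\bar g_{t-1}\|$. The multiplier $y_t$ is obtained from $y=y_{t-1}$ by $1+\lceil\log_2(1+D_t/\epsilon)\rceil$ repetitions of
\begin{equation}\label{eq.refine}
y\gets y-\Solve\big(x_t,\,J_t(\bar g_t+J_t^Ty)\big).
\end{equation}
With $p_t:=\bar g_t+J_t^Ty_t$, the step is
\begin{equation}\label{eq.step}
d_t:=v_t-\frac{h\,p_t}{\max\{\|p_t\|,\epsilon\}},\qquad\text{where}\quad v_t:=-J_t^T\Solve(x_t,c_t).
\end{equation}
If the solves were exact, $d_t$ would minimize $\bar g_t^Td+\frac12d^TH_td$ subject to $c_t+J_td=0$, with $H_t=h^{-1}\max\{\|p_t\|,\epsilon\}I$. So $d_t$ is an inexact SQP step.

\begin{algorithm}[ht]
\caption{SQP with a Recycled Preconditioner (\RPSQP)}\label{alg}
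\begin{algorithmic}[1]
\Require $\xin$; tolerances $\epsilon,\delta$; an option for $W$, applied after every step below
\State Set $K_0=\lceil80\|c(\xin)\|/(\sigma\rho)\rceil$. For $j=1,\dots,K_0$, take a Newton step toward $(1-j/K_0)c(\xin)$
\State Take $\lceil\log_2K\rceil$ Newton steps toward $0$, and call the result $x_0$
\State Set $\bar g_{-1}=0$ and $y_{-1}=0$, and draw $t_*$ uniformly from $\{0,\dots,K-1\}$
\For{$t=0,\dots,t_*$}
\State Compute $\bar g_t$ and $y_t$ by \eqref{eq.sarah} and \eqref{eq.refine}
\State If $t<t_*$, set $x_{t+1}=x_t+d_t$ with $d_t$ from \eqref{eq.step}
\EndFor
\State From $x=x_{t_*}$, take Newton steps toward $0$ until $\|c(x)\|\le\delta$, and return $(x,y_{t_*})$
\end{algorithmic}
\end{algorithm}

\begin{remark}
The estimator \eqref{eq.sarah} is that of \cite{NLST,FLLZ}, normalized steps come from \cite{FLLZ}, and truncation of the estimate is used in \cite{LMX}. Separate scaling of the normal and tangential steps is used in \cite{OT}. The update in Option III is a space dilation \cite{Shor} along a greedily chosen direction, in the spirit of \cite{RN}. We analyze it with the trace-minus-log-determinant function of Byrd and Nocedal \cite{BN}.
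\end{remark}

\section{Convergence Analysis}\label{sec.conv}

Assumption~\ref{ass.main} and $T\ge1$ hold throughout this section. Call a solve \emph{accurate} if
\begin{equation}\label{eq.acc}
\|J(x)^T\Solve(x,a)-J(x)^\dagger a\|\le\theta\|J(x)^\dagger a\| .
\end{equation}
Section~\ref{sec.gen} shows that accurate solves produce steps of length at most $\rho/20$. Section~\ref{sec.prec} shows that such steps keep the solves accurate. Section~\ref{sec.comp} combines the two.

\subsection{General results}\label{sec.gen}

In this subsection all solves are assumed to be accurate. We measure infeasibility by the length of the exact Newton step, $\nu_a(x):=\|J(x)^\dagger(c(x)-a)\|$, and write $\nu$ for $\nu_a$ when $a=0$. This choice keeps $\kappa$ out of the estimates.

\begin{lemma}\label{lem.newton}
Let $J=J(x)$. If $\|d\|\le\rho$, then
\begin{equation}\label{eq.nu}
\nu_a(x+d)\le2\|J^\dagger(c(x)-a+Jd)\|+\|d\|^2/(2\rho).
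\end{equation}
If $\nu_a(x)\le\rho/40$, a Newton step toward $a$ has length at most $2\nu_a(x)$ and at least halves $\nu_a$. In particular, if $\nu(x)\le\rho/40$, there is a feasible point within distance $4\nu(x)$ of $x$.
\end{lemma}
\begin{proof}
Let $J_+=J(x+d)$. For any $z\in\R^m$,
\[
J_+^\dagger z=J_+^\dagger J_+J^\dagger z+J_+^\dagger(J-J_+)J^\dagger z,
\]
so $\|J_+^\dagger z\|\le(1+\|d\|/\rho)\|J^\dagger z\|$. Together with $\|c(x+d)-c(x)-Jd\|\le\Gamma\|d\|^2/2$, this proves \eqref{eq.nu}.

A Newton step $d$ lies in the range of $J^T$. By \eqref{eq.acc}, $\|J^\dagger(c(x)-a+Jd)\|\le\theta\nu_a(x)$ and $\|d\|\le2\nu_a(x)$. Hence $\nu_a(x+d)\le(2\theta+\frac1{20})\nu_a(x)$. Repeated exact Newton steps toward $0$ therefore have total length at most $4\nu(x)$ and converge to a feasible point.
\end{proof}

\begin{lemma}\label{lem.start}
Lines 1 and 2 of Algorithm~\ref{alg} take $O(T)$ steps. Each has length at most $\rho/20$, and their total length is at most $8\Delta/G$. Moreover, $\nu(x_0)\le\min\{\theta h,\Delta/G\}$ and $f(x_0)\le f_*+9\Delta$.
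\end{lemma}
\begin{proof}
We may assume that $c(\xin)\ne0$. Let $\beta_0:=\|c(\xin)\|/(\sigma K_0)$, so that $\beta_0\le\rho/80$ and $\beta_0K_0\le\Delta/G$. Moving to the next target raises $\nu_a$ by at most $\beta_0$. By Lemma~\ref{lem.newton} and induction, $\nu_a\le2\beta_0$ before each step of line 1, and $\nu_a\le\beta_0$ after it. Line 2 then gives $\nu(x_0)\le\beta_0/K\le\Delta/(\epsilon K)\le\theta h$. The total length is at most $4\beta_0K_0+4\beta_0\le8\Delta/G$, which also bounds the change in $f$ by $8\Delta$. Finally, $K_0\le1+80P=O(T)$.
\end{proof}

The next lemma shows that the previous multiplier is a good starting point for \eqref{eq.refine}. Let $\Pi_t:=J_t^\dagger J_t$. We use the inequalities $hG/\rho\le\theta\epsilon$ and $h\le\theta\rho$, which follow from \eqref{eq.TP} and $\epsilon\le G$.

\begin{lemma}\label{lem.inv}
For all $t\ge0$:
\begin{enumerate}
\item[(a)] $\|\Pi_tp_t\|\le\theta\epsilon$, $\|J_t^Ty_t\|\le2G$ and $\|y_t\|\le2G/\sigma$;
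\item[(b)] $\nu(x_t)\le5\theta h$, $\|v_t\|\le10\theta h$ and $\|d_t\|\le2h$;
\item[(c)] $\|J_{t+1}^T(y_{t+1}-y_t)\|\le8\theta\epsilon+D_{t+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $J_t^Ty_t=\Pi_tp_t-\Pi_t\bar g_t$, the first inequality in (a) implies the other two. By \eqref{eq.acc}, the same is true in (b). Also by \eqref{eq.acc}, each repetition of \eqref{eq.refine} multiplies $\|\Pi_t(\bar g_t+J_t^Ty)\|$ by at most $\theta$. So (a) holds whenever this norm starts at no more than $\epsilon+D_t$. This is the case for $t=0$, and (b) holds for $t=0$ by Lemma~\ref{lem.start}.

Suppose that (a) and (b) hold at $t$. Then $\|J_t^\dagger(c_t+J_td_t)\|\le\theta\nu(x_t)+\theta h$, and \eqref{eq.nu} gives
\[
\nu(x_{t+1})\le2\theta\nu(x_t)+2\theta h+2h^2/\rho\le5\theta h .
\]
Next, let
\[
\hat p:=\bar g_{t+1}+J_{t+1}^Ty_t=p_t+(\bar g_{t+1}-\bar g_t)+(J_{t+1}-J_t)^Ty_t .
\]
The last term has norm at most $4hG/\rho\le4\theta\epsilon$. The vector $u:=(I-\Pi_t)p_t=(I-\Pi_t)\bar g_t$ satisfies $J_tu=0$, so
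\[
\|\Pi_{t+1}u\|=\|J_{t+1}^\dagger(J_{t+1}-J_t)u\|\le2hG/\rho\le2\theta\epsilon .
\]
Hence $\|\Pi_{t+1}\hat p\|\le7\theta\epsilon+D_{t+1}$, which gives (a) at $t+1$. Part (c) follows from $J_{t+1}^T(y_{t+1}-y_t)=\Pi_{t+1}(p_{t+1}-\hat p)$.
\end{proof}

For the analysis, we continue the main loop to $t=K$ regardless of $t_*$. Let $e_t:=\bar g_t-\nabla f(x_t)$.

\begin{lemma}\label{lem.var}
We have $\Ex\|e_t\|\le2\theta\epsilon$ for all $t$, and $\sum_{t=1}^KD_t\le6\theta\epsilon K$.
\end{lemma}
\begin{proof}
Projection onto the ball is nonexpansive and fixes $\nabla f(x_t)$, so it suffices to treat $\tilde g_t$. Each summand in \eqref{eq.sarah} has norm at most $2Lh\le2\theta\epsilon$. Thus $\tilde g_t-\nabla f(x_t)$ is a sum of fewer than $b$ martingale differences, each with second moment at most $(2\theta\epsilon)^2/b$. This proves the first claim.

If $b$ does not divide $t$, then $D_t\le2\theta\epsilon$. Otherwise, for $t\ge b$, both $\tilde g_t$ and $\tilde g_{t-1}$ are within $2b\theta\epsilon$ of $\nabla f(x_{t-b})$, so $D_t\le4b\theta\epsilon$. Summing proves the second claim.
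\end{proof}

Because the iterates stay close to the feasible set, the Lagrangian itself measures progress.

\begin{lemma}\label{lem.descent}
The output of Algorithm~\ref{alg} is an $(\epsilon,\delta)$-KKT point with probability at least $3/4$.
\end{lemma}
\begin{proof}
Let $\varphi_t:=\|p_t\|^2/\max\{\|p_t\|,\epsilon\}$, so that $\|p_t\|\le\varphi_t+\epsilon/4$. By Lemma~\ref{lem.inv}(a), the gradient of $\Lag(\cdot,y_t)$ is $2\ell$-Lipschitz continuous. Its value at $x_t$ is $p_t-e_t$.

Let $x'$ be any point within $20\theta h$ of $x_{t+1}$. Then $x'-x_t$ has norm at most $2h$, and it differs from $d_t-v_t$ by at most $30\theta h$. Therefore
\begin{equation}\label{eq.desc}
\begin{aligned}
\Lag(x',y_t)-\Lag(x_t,y_t)&\le-h\varphi_t+30\theta h\|p_t\|+2h\|e_t\|+4\ell h^2\\
&\le-\tfrac12h\varphi_t+2h\|e_t\|+12\theta\epsilon h .
\end{aligned}
\end{equation}
For every $y$ and $x$ we have $|y^Tc(x)|\le\|J(x)^Ty\|\,\nu(x)$. Lemmas~\ref{lem.start} and \ref{lem.inv} thus give $\Lag(x_0,y_0)\le f_*+11\Delta$ and
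\[
\Lag(x_{t+1},y_{t+1})-\Lag(x_{t+1},y_t)\le5\theta h(8\theta\epsilon+D_{t+1}).
\]
Apply \eqref{eq.desc} with $x'=x_{t+1}$ for $t<K-1$. For $t=K-1$, let $x'$ be the feasible point near $x_K$ given by Lemma~\ref{lem.newton}, so that $\Lag(x',y_{K-1})\ge f_*$. Summing and using Lemma~\ref{lem.var} and $\Delta\le\theta\epsilon hK$, we obtain
\[
\frac h2\sum_{t=0}^{K-1}\Ex\varphi_t\le11\Delta+(16+70\theta)\theta\epsilon hK\le28\theta\epsilon hK .
\]
So $\Ex\varphi_{t_*}\le56\theta\epsilon$. By Markov's inequality, with probability at least $1-232\theta>3/4$ we have both $\varphi_{t_*}\le\epsilon/4$ and $\|e_{t_*}\|\le\epsilon/4$. The first of these means that $\|p_{t_*}\|\le\epsilon/2$. The final Newton steps move $x$ by at most $20\theta h$, which changes $\nabla_x\Lag$ by at most $40\theta^2\epsilon\le\epsilon/4$.
\end{proof}

\subsection{Preconditioner behavior}\label{sec.prec}

For a positive semidefinite $m\times m$ matrix, $O(\log(m/p))$ iterations of the power method give a Rayleigh quotient of at least $0.95$ times the largest eigenvalue, with probability at least $1-p$ \cite{KW}. We call such a run \emph{successful}.

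\begin{lemma}\label{lem.prec}
Suppose that, up to some point in the algorithm, all steps have length at most $\rho/20$ and all runs of the power method are successful. Then all solves up to that point are accurate. With Option III, the first $j$ renewals make at most $75rj$ rank-one updates in total.
\end{lemma}
\begin{proof}
For a matrix with condition number at most $6\omega^2$, $i$ iterations of CG multiply the energy norm of the error by at most $2\exp(-2i/(\sqrt6\,\omega))$ \cite[Chapter 5]{NW}. For $i\ge10\omega$ this factor is less than $\theta$. The energy norm of the error is the left-hand side of \eqref{eq.acc}. So it suffices to bound the condition number of $WJJ^TW^T$ by $6\omega^2$, which is immediate for Option I.

For the other options, the spectrum of $B(x)$ lies in $[0.8,1.2]$ after a renewal at $x$. For Option III this holds because the two tests bound the largest eigenvalues of $B(x)$ and of $2I-B(x)$ by $1.1/0.95$. Every point $x'$ visited up to and including the next renewal satisfies $\|x'-x\|\le\omega\rho/10$. For any $y$,
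\[
\big|\|M(x')^{1/2}y\|-\|M(x)^{1/2}y\|\big|\le\|(J(x')-J(x))^Ty\|\le\tfrac1{10}\omega\sigma\|y\| ,
\]
and both norms on the left are at least $\omega\sigma\|y\|$. So $M(x)/1.21\preceq M(x')\preceq1.21M(x)$, and the spectrum of $B(x')$ lies in $[\frac12,\frac32]$. Since $JJ^T\preceq M\preceq2\omega^2JJ^T$, the bound on the condition number follows.

To count updates, let $\Psi(B):=\tr B-\log\det B-m$. This function is convex and nonnegative, and it is zero at the start. An update changes $\tr B$ by $1-\mu$ and $\log\det B$ by $-\log\mu$. Since $\mu\notin[0.9,1.1]$, it lowers $\Psi$ by $\mu-1-\log\mu\ge1/250$.

It remains to bound the growth of $\Psi$ between consecutive renewals, at $x$ and $x'$. Use primes for quantities at $x'$. Then
\[
B'-B=W(J'-J)(WJ')^T+WJ(J'-J)^TW^T .
\]
By \eqref{eq.B}, each of $\|WJ\|$, $\|WJ'\|$ and $\omega\sigma\|W\|$ is at most $\sqrt{3/2}$. Convexity and $\|I-B'^{-1}\|\le1$ give
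\[
\Psi(B')-\Psi(B)\le\tr\big((I-B'^{-1})(B'-B)\big)\le\|B'-B\|_*\le\frac{3\|J'-J\|_*}{\omega\sigma}\le\frac{3r}{10}.
\]
Hence $j$ renewals make at most $250\cdot\frac3{10}rj$ updates.
\end{proof}

\subsection{Complexity analysis}\label{sec.comp}

\begin{theorem}\label{thm.upper}
Suppose that Assumption~\ref{ass.main} holds and that $T\ge\log(2+G/\epsilon+\kappa\sigma\epsilon/(\ell\delta))$. With probability at least $2/3$, Algorithm~\ref{alg} returns an $(\epsilon,\delta)$-KKT point within $O(N+\sqrt N\,T)$ component gradients and
\[
O(\kappa T)\ \text{ sweeps (Option I)},\qquad O\big(m+T+\sqrt{\bar r\,TP}\big)\ \text{ sweeps (Options II and III)}.
\]
Option III factors one $m\times m$ matrix and stores $O(m^2+n)$ numbers. Its remaining work is $O(m^2+n)$ operations per sweep and $O(n)$ per component gradient.
\end{theorem}
\begin{proof}
Consider first an idealized run, in which the result of any unsuccessful power method is replaced by a leading eigenvector. Lemmas~\ref{lem.newton}--\ref{lem.inv} bound each step by $\rho/20$ using only the accuracy of the solves that precede it. Lemma~\ref{lem.prec} gives the accuracy of each solve using only the steps that precede it. By induction all solves are accurate, and Lemma~\ref{lem.descent} applies.

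The number of component gradients is at most $N\lceil K/b\rceil+2bK=O(N+\sqrt NT)$. Lines 1 and 2 use $O(T)$ solves. By Lemma~\ref{lem.var} and $D_0\le G$, the main loop uses $O(K+\log(2+G/\epsilon))$ solves. Since $\|c(x)\|\le\kappa\sigma\nu(x)$, the last line uses $O(\log(2+\kappa\sigma h/\delta))$ solves. In total there are $O(T)$ solves, which cost $O(\omega T)$ sweeps. This settles Option I.

The steps have total length at most $8\Delta/G+2hK+20\theta h=O(\rho P)$, so there are $O(P/\omega)$ renewals. By Lemma~\ref{lem.prec}, they cost $O(\bar r)$ sweeps each on average. The total number of sweeps is therefore
\[
O\big(m+\omega T+\bar rP/\omega\big),
\]
and \eqref{eq.omega} gives the stated bound.

The idealized run calls the power method $O(rP/\omega)=O(mT)$ times. With $O(\log(2mT))$ iterations per call, all calls are successful with probability at least $0.95$. In that case the actual run is the idealized one, and $0.75-0.05>2/3$. The statements on storage and arithmetic follow from the description of the method.
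\end{proof}

The condition on $T$ fails only if $G/\epsilon$ or $\kappa\sigma\epsilon/(\ell\delta)$ is exponentially large in $T$. For Options II and III, it is the only place where $\kappa$ appears.

\section{Lower Bound}\label{sec.lower}

We now show that no algorithm improves on the trade-off between $\omega T$ and $rP/\omega$. The hard problem consists of $E$ blocks of $S$ stages. To complete a stage, an algorithm must solve a least-squares problem, which takes about $\lambda$ products. The stages of a block share a matrix of order about $S\lambda$. Between blocks, the constraints slowly replace this matrix by an independent one. Symbols not defined in Section~\ref{sec.ass} are local to this section.

\subsection{Least-squares problems that stay hard}

Let $k$ and $\lambda$ be integers larger than a suitable absolute constant, and let $d:=k\lambda$. Let $X\in\R^{(d-k)\times d}$ have independent standard Gaussian entries. Let $\Pi$ be the projector onto its null space, which has dimension $k$ almost surely.

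A \emph{probe} chooses $(z,y)$ and receives $(Xz,X^Ty)$. The choice may depend on earlier answers and on random variables that are independent of $X$. Let $V_t$ be the span of the vectors $z$ in the first $t$ probes. The quantity $\tr(\Pi\,\Pi_{V_t})$ measures how much of the null space has been found. The next lemma shows that adaptive probes increase it at no more than twice the rate of random ones. The idea of conditioning a Gaussian matrix on adaptive queries is taken from \cite{BHSW}.

\begin{lemma}\label{lem.mass}
If $t\le d/6$, then $\Ex\tr\big(\Pi(\Pi_{V_{t+1}}-\Pi_{V_t})\big)\le2/\lambda$.
\end{lemma}
\begin{proof}
After each probe, reveal also $X^T(Xz)$. Write $V=V_t$, and let $Y$ be the span of the vectors $y$ and $Xz$ of the first $t$ probes. Then $XV\subseteq Y$ and $\dim Y\le2t$. Condition on the independent variables and on everything revealed. This fixes $X$ on $V$ and $X^T$ on $Y$. The block $\tilde X:=\Pi_{Y^\perp}X\Pi_{V^\perp}$ is still a standard Gaussian map from $V^\perp$ to $Y^\perp$. Indeed, in bases determined by the past, each product reveals at most one row or column of the remaining block, and that row or column is independent of the rest.

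Let $\mathcal N$ be the projection of the null space of $X$ onto $V^\perp$, so that $\dim\mathcal N\le k$. A vector $u\in V^\perp$ lies in $\mathcal N$ if and only if $Xu\in XV$. With $Y_0:=Y\cap(XV)^\perp$, we have $(XV)^\perp=Y_0\oplus Y^\perp$. Hence
\[
\mathcal N=\{u\in Z:\tilde Xu=0\},\qquad\text{where}\quad Z:=(V+X^TY_0)^\perp .
\]
The space $Z$ is fixed by the conditioning, and $\dim Z\ge d-3t\ge d/2$. The conditional law of $\mathcal N$ is invariant under orthogonal maps of $Z$. So the conditional mean of $\Pi_{\mathcal N}$ is a multiple of $\Pi_Z$, and the multiple is at most $k/\dim Z\le2/\lambda$.

If $V_{t+1}\ne V$, then $\Pi_{V_{t+1}}-\Pi_V=vv^T$ for a unit vector $v\perp V$ that is fixed by the conditioning. For every unit null vector $z$ of $X$,
\[
v^Tz=v^T\Pi_{V^\perp}z\le\|\Pi_{\mathcal N}v\| .
\]
Thus $\|\Pi v\|^2\le v^T\Pi_{\mathcal N}v$. Taking expectations completes the proof.
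\end{proof}

We now define a least-squares problem whose solution has a large component in this null space. Let $H\in\R^{k\times d}$ have independent Gaussian entries with mean zero and variance $1/k$. Let $\xi'$ be uniform on the unit sphere of $\R^k$, with $X$, $H$ and $\xi'$ independent. With $\alpha:=4\cdot10^5\sqrt d/k$, put
\begin{equation}\label{eq.A}
A:=\begin{bmatrix}\alpha X\\ H\end{bmatrix},\qquad \xi:=\begin{bmatrix}0\\ \xi'\end{bmatrix},\qquad z^*:=\argmin_{z\in\R^d}\ \|z\|^2+\|Az-\xi\|^2 .
\end{equation}
The minimum value is at most $1$. Also $z^*=(I+A^TA)^{-1}A^T\xi$, and the matrix in this formula has norm at most $1$.

A standard Gaussian $d\times d$ matrix has norm at most $3\sqrt d$ with probability at least $1-e^{-d/2}$ \cite{DS}. Since $\alpha\ge1/\sqrt k$,
\begin{equation}\label{eq.normA}
\|A\|\le C_1\lambda\quad\text{with probability at least }0.99,\qquad C_1:=1.2\cdot10^6 .
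\end{equation}
We also use the following bounds from \cite[Propositions 10.1 and 10.2]{HMT}, in which $F$ is any fixed matrix with $d$ rows:
\begin{equation}\label{eq.hmt}
\Ex\|HF\|\le\|F\|+\frac{\|F\|_F}{\sqrt k},\qquad \Ex\|X^\dagger\|\le\frac{e\sqrt d}k,\qquad \Ex\|X^\dagger\|_F^2=\frac{d-k}{k-1}.
\end{equation}

\begin{lemma}\label{lem.stage}
There are absolute constants $\eta,\gamma\in(0,1/12)$ with the following property. Suppose that at most $\gamma d$ probes are chosen without using $\xi$, and then at most $\gamma\lambda$ probes are chosen using $\xi$. All of them may use $H$ and variables independent of $(X,H,\xi)$. Let $V$ be the span of all the vectors $z$ probed. Then $\dist(z^*,V)\le2\eta$ with probability at most $0.04$.
\end{lemma}
\begin{proof}
We first bound $\|\Pi z^*\|$ from below. The optimality condition in \eqref{eq.A} is
\[
z^*+\alpha^2X^TXz^*+H^THz^*=H^T\xi'.
\]
Multiply by $\Pi$, and use $z^*=\Pi z^*+X^\dagger Xz^*$ and $\alpha\|Xz^*\|\le1$. This gives
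\[
\|\Pi H^T\xi'\|\le(1+\|H\Pi\|^2)\|\Pi z^*\|+\|H\Pi\|\,\|HX^\dagger\|/\alpha .
\]
The variable $k\|\Pi H^T\xi'\|^2$ is chi-squared with $k$ degrees of freedom. So the left-hand side is at least $1/2$ with probability at least $0.99$. By \eqref{eq.hmt}, $\Ex\|H\Pi\|\le2$ and $\Ex\|HX^\dagger\|\le5\sqrt d/k$. With probability at least $0.98$, neither norm exceeds $100$ times its bound, and then the last term is at most $1/4$. Thus $\|\Pi z^*\|\ge\zeta:=6\cdot10^{-6}$ with probability at least $0.97$.

Set $\eta:=\zeta^2/4$. If $\|\Pi z^*\|\ge\zeta$ and $\dist(z^*,V)\le2\eta$, then $\|z^*\|\le1$ gives
\[
\zeta^2\le(\Pi z^*)^Tz^*\le\|\Pi_V\Pi z^*\|+2\eta ,
\]
so $\|\Pi_V\Pi z^*\|\ge\zeta^2/2$. We show that this is unlikely.

By adding zero probes, we may assume that both groups have deterministic sizes. Write $V=V'\oplus V''$ orthogonally, where $V'$ is spanned by the first group. The vector $\xi$ is independent of $(A,V')$, and $\Ex\,\xi\xi^T\preceq I/k$. Using this for $V'$ and $\|z^*\|\le1$ for $V''$, Lemma~\ref{lem.mass} gives
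\[
\Ex\|\Pi_V\Pi z^*\|^2\le\frac1k\Ex\|\Pi_{V'}\Pi\|_F^2+\Ex\|\Pi_{V''}\Pi\|_F^2\le\frac{2\gamma d}{k\lambda}+2\gamma=4\gamma .
\]
With $\gamma:=\zeta^4/1600$, Markov's inequality bounds the probability of $\|\Pi_V\Pi z^*\|\ge\zeta^2/2$ by $0.01$.
\end{proof}

On the other hand, $O(\lambda)$ probes suffice to approximate $z^*$. There is an absolute constant $C_2$ such that CG on $(I+A^TA)z=A^T\xi$, stopped after $C_2\lambda$ probes, returns a point $\tilde z$ with
\begin{equation}\label{eq.center}
\|\tilde z-z^*\|\le\eta/4\qquad\text{whenever }\|A\|\le C_1\lambda .
\end{equation}
The hard problem will use $\tilde z$ in place of $z^*$. Whatever it discloses about $X$ can then be charged to probes.

\subsection{The hard problem}

Fix integers $S,E\ge1$ and a number $D\ge\lambda$. Let $k:=C_3S$, where the absolute constant $C_3\ge(1+C_2)/\gamma$ is a large integer. The stages are the pairs $i=(e,j)$ with $1\le e\le E$ and $1\le j\le S$. We number them $1,\dots,ES$ in lexicographic order.

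Draw independently a matrix $A_e$ for each block and a vector $\xi_i$ for each stage, as in \eqref{eq.A}. Replace $A_e$ by zero if $\|A_e\|>C_1\lambda$. For $i=(e,j)$, let $z_i^*$ and $\tilde z_i$ be the points associated with $A_e$ and $\xi_i$.

The variables are $z,w\in\R^d$ and a coordinate $s_i$ for each stage. Stage $i$ is completed by moving $s_i$ across the interval $[1,1+D_i]$. Here $D_i:=D$ if $i=(e,S)$ with $e<E$, and $D_i:=1$ otherwise. We need smooth weights that select the first incomplete stage, with bounds that do not depend on the number of stages. Smooth indicators of progress are used for a similar purpose in \cite{ACDFSW}.

Fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,0]$ and $\pi/2$ on $[1,\infty)$. For $t\in\R^{l-1}$ define
\[
p_j(t):=\cos^2\vartheta(t_j)\prod_{j'<j}\sin^2\vartheta(t_{j'})\quad(j<l),\qquad p_l(t):=\prod_{j'<l}\sin^2\vartheta(t_{j'}).
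\]
These weights sum to one.

\begin{lemma}\label{lem.weights}
Along any line traversed at unit speed, $\sum_j|\dot p_j|=O(1)$ and $\sum_j|\ddot p_j|=O(1)$.
\end{lemma}
\begin{proof}
The weights are the squared entries of the unit vector $a_1$ defined by $a_l=1$ and $a_j=(\cos\theta_j,\ a_{j+1}\sin\theta_j)$, where $\theta_j=\vartheta(t_j)$. Suppose first that $\theta$ moves with a constant velocity $v$ of unit norm, and let $\Sigma_j:=\sum_{j'\ge j}v_{j'}^2$. Then $\|\dot a_j\|^2=v_j^2+\|\dot a_{j+1}\|^2\sin^2\theta_j\le\Sigma_j\le1$, and
\[
\ddot a_j=-v_j^2a_j+\big(0,\ 2v_j\dot a_{j+1}\cos\theta_j+\ddot a_{j+1}\sin\theta_j\big).
\]
Hence $\|\ddot a_j\|\le v_j^2+(4v_j^2+\|\ddot a_{j+1}\|^2)^{1/2}$, and induction gives $\|\ddot a_j\|\le\Sigma_j+2\sqrt{\Sigma_j}\le3$.

When $t$ moves along a line at unit speed, $\|\dot\theta\|$ and $\|\ddot\theta\|$ are $O(1)$. By the chain rule, so are $\|\dot a_1\|$ and $\|\ddot a_1\|$. Finally, $\sum_j|\dot p_j|\le2\|\dot a_1\|$ and $\sum_j|\ddot p_j|\le2\|\dot a_1\|^2+2\|\ddot a_1\|$.
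\end{proof}

With $t_i:=(s_i-1)/D_i$, define block weights and stage weights by
\[
\bar\pi_e(s):=p_e(t_{1,S},\dots,t_{E-1,S}),\qquad \pi_{e,j}(s):=\bar\pi_e(s)\,p_j(t_{e,1},\dots,t_{e,S-1}).
\]
Each family sums to one. By the product rule, Lemma~\ref{lem.weights} holds for the stage weights as functions of $s$. For the block weights, the two sums are $O(1/D)$ and $O(1/D^2)$.

Let $\beta:=\eta^2/40$ and $\epsilon_0:=\beta/10$. Let $B\ge2$ be an absolute constant, to be fixed in the proof of Lemma~\ref{lem.kkt}. We use four more ingredients.
\begin{itemize}
\item The Huber function $\hub(v)$ equals $\frac12\|v\|^2$ for $\|v\|\le2$ and $2\|v\|-2$ otherwise. It is convex and at least $2\|v\|-2$. Its gradient is $1$-Lipschitz continuous and has norm at most $2$.
\item The function $\chi_i:\R^d\to[0,1]$ is a smooth radial bump about $\tilde z_i$ with a fixed profile. It equals $1$ within distance $\eta/2$ and $0$ beyond distance $\eta$, and $\|\nabla\chi_i\|\le4/\eta$.
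\item The ramp $\phi_i:\R\to\R$ has $\phi_i(0)=0$. Its derivative equals $-B$ on $(-\infty,-1]\cup[1,1+D_i]$, equals $0$ on $[-\frac12,\frac12]\cup[2+D_i,\infty)$, and is linear on the intervals in between.
\item For $R>0$, let $\psi_R(v):=R\,\varsigma(\|v\|/R)\,v/\|v\|$. Here $\varsigma$ is a fixed smooth, concave, nondecreasing function that is the identity on $[0,1]$ and constant on $[2,\infty)$. The map $\psi_R$ is the identity on the ball of radius $R$. It satisfies $\|\psi_R\|\le2R$, $\|\psi_R'\|\le1$ and $\|\psi_R''\|=O(1/R)$. Moreover, $\psi_R'(v)$ is symmetric, and $\psi_R'(v)v=\tau\psi_R(v)$ for some $\tau\in[0,1]$.
\end{itemize}
Define
\begin{align*}
F(s,z,w)&:=\hub(z)+\sum_i\pi_i(s)\big[\hub(w-\xi_i)-\beta\chi_i(z)\tanh s_i\big]+\sum_i\phi_i(s_i),\\
\mathcal C(s,z,w)&:=w-\sum_e\bar\pi_e(s)A_e\psi_D(z).
\end{align*}
During stage $i$, the Huber terms and the constraint pull $z$ toward $z_i^*$. While $s_i$ is small, $F$ depends on $s_i$ only when $z$ is near that point.

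Finally, we hide the coordinates $s$ by a random rotation, following \cite{CDHS}. Let $U\in\R^{n'\times ES}$ have uniformly random orthonormal columns $U_i$, independent of everything else. Set $B':=4B\sqrt{ES}$ and $R:=B'(D+1)/\epsilon_0$. For $x=(u,z,w)$, let
\begin{equation}\label{eq.hard}
f(x):=F(s,z,w)+B'\sqrt{R^2+\|u\|^2},\qquad c(x):=\mathcal C(s,z,w),\qquad s:=U^T\psi_R(u).
\end{equation}
This problem has $d=C_3S\lambda$ constraints, and the starting point $x=0$ is feasible.

\begin{lemma}\label{lem.reg}
For every realization of \eqref{eq.hard}:
\begin{enumerate}
\item[(a)] $\nabla f$ is $O(1)$-Lipschitz continuous, $\|\nabla f\|=O(\sqrt{ES})$, and $f(0)-\inf f=O(ES+(E-1)D)$;
\item[(b)] $JJ^T\succeq I$, $\|J\|=O(\lambda)$, and $J$ is $O(\lambda/D)$-Lipschitz continuous.
\end{enumerate}
\end{lemma}
\begin{proof}
Subtract $\hub(w)$ from each bracket in $F$, and add it back outside the sum. The new brackets are $O(1)$, and their gradients are $O(1)$ and $O(1)$-Lipschitz continuous. By Lemma~\ref{lem.weights}, the same holds for their weighted sum. The sum of the ramps has a $2B$-Lipschitz gradient of norm at most $B\sqrt{ES}$. Also $F(0)\le\frac12$ and $F\ge-\beta-3B\sum_iD_i$. This gives (a) for $F$.

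Along a line traversed at unit speed, the product rule bounds the first two derivatives of $\sum_e\bar\pi_eA_e\psi_D(z)$ by $O(\lambda)$ and $O(\lambda/D)$. The derivative of $\mathcal C$ in $w$ is the identity. This gives (b) for $\mathcal C$.

Since $R\ge\max\{B',D\}$, composing with $U^T\psi_R$ and adding the last term of $f$ preserves all these bounds. That term is smallest at $u=0$.
\end{proof}

\begin{lemma}\label{lem.kkt}
Every $(\epsilon_0,\epsilon_0)$-KKT point of \eqref{eq.hard} has $s_{E,S}\ge1$.
\end{lemma}
\begin{proof}
Let $(x,y)$ be such a point, and suppose that $s_{E,S}<1$. Write $\bar A:=\sum_e\bar\pi_eA_e$ and $g:=\sum_i\pi_i\nabla\hub(w-\xi_i)$. With $\epsilon_1:=\epsilon_0+\eta/10$, stationarity in $w$ and $z$ gives
\begin{equation}\label{eq.wz}
\|g+y\|\le\epsilon_0,\qquad\|\nabla\hub(z)-\psi_D'(z)\bar A^Ty\|\le\epsilon_1 .
\end{equation}
In particular, $\|y\|\le3$.

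\emph{Step 1: $z$ is bounded.} By convexity, $g^Tw\ge\sum_i\pi_i[\hub(w-\xi_i)-\hub(\xi_i)]\ge2\|w\|-\frac92$. Hence $y^T\bar A\psi_D(z)=y^T(w-c(x))\le5$. Taking the inner product with $z$ in the second part of \eqref{eq.wz} gives, for some $\tau\in[0,1]$,
\[
2\|z\|-2\le z^T\nabla\hub(z)\le\epsilon_1\|z\|+\tau\,y^T\bar A\psi_D(z)\le\epsilon_1\|z\|+5 .
\]
So $\|z\|\le4$, and $\psi_D$ is the identity near $z$.

\emph{Step 2: $u$ is bounded.} Let $\Phi:=F+y^T\mathcal C$. Since $\|z\|\le4$ and $D\ge\lambda$, the gradient of $\Phi-\sum_i\phi_i(s_i)$ in $s$ is bounded in norm by an absolute constant that does not involve $B$. We fix $B$ to be this constant plus $2$. Then $\|\nabla_s\Phi\|\le B'/2$. If $\|u\|\ge R$, the last term of $f$ has a gradient of norm at least $B'/\sqrt2$, which contradicts stationarity in $u$. So $\|u\|<R$ and $s=U^Tu$.

The derivative of the Lagrangian along $U_i$ is now $\partial\Phi/\partial s_i+B's_i/\sqrt{R^2+\|u\|^2}$. By the choice of $R$,
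\begin{equation}\label{eq.ds}
\partial\Phi/\partial s_i\ge-2\epsilon_0\qquad\text{whenever }s_i\le1+D_i .
\end{equation}

\emph{Step 3: exactly one stage is selected.} If $s_i\le-1$ or $s_i\in[1,1+D_i]$, then $\partial\Phi/\partial s_i\le-2$, contrary to \eqref{eq.ds}. So every coordinate satisfies $|s_i|<1$ or $s_i>1+D_i$. All weights are therefore locally constant, and $\pi_i=\bar\pi_e=1$ for one stage $i=(e,j)$. This stage has $|s_i|<1$. For $j<S$ this follows from $p_j=1$. For $j=S$ and $e<E$ it follows from $\bar\pi_e=1$. For $i=(E,S)$ it follows from our supposition.

\emph{Step 4: the selected stage can be advanced.} Consider the convex function $\hub(z')+\hub(w'-\xi_i)$ on the subspace $\{(z',w'):w'=A_ez'\}$. The vector $(A_e^Ty,-y)$ is orthogonal to this subspace, and $\|w-A_ez\|\le\epsilon_0$. By \eqref{eq.wz}, the gradient of the restricted function at $(z,A_ez)$ has norm at most $\epsilon_1+2\epsilon_0\le\eta/4$.

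Within distance $1$ of $(z_i^*,A_ez_i^*)$ both Huber terms are quadratic. There the restricted function equals a constant plus half the squared distance to that point. By convexity, the norm of its gradient is everywhere at least the smaller of $1$ and this distance. Hence $\|z-z_i^*\|\le\eta/4$, and $\chi_i(z)=1$ by \eqref{eq.center}. But then
\[
\partial\Phi/\partial s_i\le-\beta\tanh'(s_i)\le-0.4\beta=-4\epsilon_0,
\]
contrary to \eqref{eq.ds}.
\end{proof}

\subsection{Query complexity}

A \emph{call} at $(x,v,y)$ returns $f(x)$, $\nabla f(x)$ and the result of a sweep. Let $q:=\lfloor\gamma\lambda/4\rfloor\ge1$.

\begin{lemma}\label{lem.query}
If $n'$ is large enough, any algorithm that makes at most $qES/2$ calls returns an $(\epsilon_0,\epsilon_0)$-KKT point of \eqref{eq.hard} with probability at most $0.11$.
\end{lemma}
\begin{proof}
By fixing its random choices, we may assume that the algorithm is deterministic. Let it make one extra call, at its output.

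For $1\le i\le ES+1$, let $\mathcal O_i$ be the oracle of the problem in which the columns $U_l$ with $l\ge i$ are replaced by zero. Let $i=(e,j)$. In that problem $s_l=0$ for $l\ge i$, so $\tanh s_i$ and the weights of all later stages and blocks vanish. Hence $\mathcal O_i$ depends only on
\[
U_1,\dots,U_{i-1},\qquad \tilde z_1,\dots,\tilde z_{i-1},\qquad \xi_1,\dots,\xi_i,\qquad A_1,\dots,A_e .
\]

We define a simulated run with a \emph{level}, which starts at $1$. A call made at level $i\le ES$ is a \emph{hit} if $\|z-\tilde z_i\|\le\eta$. If the call is a hit, or is the $q$th call made at this level, the level increases by one. In every case, the call is then answered by the oracle of the current level.

\emph{The simulated run is almost always the real run.} Let $\mathcal G$ be the event that every call of the simulated run has $|s_l|<\frac12$ for all $l\ge i$, where $i$ is the level at which the call is made and $s$ is computed with the true $U$. Near such a point, the true problem coincides with that of $\mathcal O_{i+1}$. If the call is not a hit, $\chi_i$ vanishes nearby, and the true problem also coincides with that of $\mathcal O_i$. So the two runs agree on $\mathcal G$.

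The calls made at levels up to $l$ depend on $U$ only through $U_1,\dots,U_{l-1}$. Given these columns, $U_l$ is uniform on the unit sphere of a space of dimension at least $n'-ES$. Since $\|\psi_R\|\le2R$, each such call has $|s_l|\ge\frac12$ with probability at most $16R^2/(n'-ES)$. By a union bound, $\mathcal G$ has probability at least $0.99$ for large $n'$.

\emph{Each level ends in a hit with probability at most $0.05$.} Fix $i=(e,j)$. By \eqref{eq.normA}, at a cost of $0.01$ in probability we may use the matrix $A_e$ as drawn, without replacement by zero. Let $X$ be its Gaussian block. A call to an oracle of block $e$ involves $A_e$ only through the products $A_e\psi_D(z)$, $A_e\psi_D'(z)v_z$ and $A_e^Ty$, where $v_z$ is the $z$-part of $v$. It can therefore be answered with two probes of $X$, and $z$ lies in the span of the vectors probed.

The oracles of the earlier stages of block $e$ answer at most $q$ calls each. The points $\tilde z_l$ of those stages cost at most $C_2\lambda$ probes each. So the run up to the first use of $\mathcal O_i$ can be reproduced, without using $\xi_i$, with at most
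\[
S(2q+C_2\lambda)\le(1+C_2)S\lambda\le\gamma d
\]
probes. From that point, answer the next $q+1$ calls with $\mathcal O_i$ and do not test for hits. This takes at most $2(q+1)\le\gamma\lambda$ probes, and it reproduces every call made at level $i$. By \eqref{eq.center}, a hit requires one of these calls to have $\|z-z_i^*\|\le2\eta$. By Lemma~\ref{lem.stage}, this has probability at most $0.04$.

\emph{Conclusion.} On $\mathcal G$, Lemma~\ref{lem.kkt} shows that the output can be a KKT point only if level $ES+1$ is reached before the extra call. A level that ends without a hit uses $q$ calls, so at least half of the $ES$ levels must end in a hit. By Markov's inequality, this has probability at most $0.1$.
\end{proof}

\begin{remark}\label{rem.trivial}
We also need a degenerate instance. Take $d=E=\lambda=q=1$, $D=5$, $A_1=0$ and $\xi_i=\tilde z_i=0$. The only constraint is $w=0$. Lemmas~\ref{lem.reg} and \ref{lem.kkt} and the bound on the probability of $\mathcal G$ hold with the same proofs. Each call raises the level by one, so an algorithm with fewer than $S$ calls succeeds with probability at most $0.01$. This is a version of the lower bound in \cite{CDHS}.
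\end{remark}

Rescaling the hard problem gives the main result.

\begin{theorem}\label{thm.lower}
There is an absolute constant $C$ such that the following holds. Suppose that $m\ge2$, $\min\{\kappa,T\}\ge C$, $\ell\Delta\le G^2$ and $\delta\le\sigma\epsilon/\ell$. Consider a randomized algorithm that returns an $(\epsilon,\delta)$-KKT point with probability at least $2/3$ on every problem satisfying Assumption~\ref{ass.main}, in every dimension $n$. In the worst case, its total number of sweeps and component gradients is at least
\[
\frac1C\min\big\{\kappa T,\ m+T+\sqrt{r\,TP}\big\}.
\]
If $L\le\Gamma G/\sigma$, the bound holds for the sweeps alone, even if the objective is a known linear function.
\end{theorem}
\begin{proof}
Let $C_0\ge1$ bound the hidden constants in Lemma~\ref{lem.reg}. With $a:=16C_0\epsilon/(\epsilon_0\ell)$, rescale \eqref{eq.hard} as
\[
\hat f(x):=\frac{2\epsilon a}{\epsilon_0}f(x/a),\qquad \hat c(x):=2\sigma a\,c(x/a).
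\]
A $(2\epsilon,\delta)$-KKT point of the rescaled problem yields an $(\epsilon_0,\epsilon_0)$-KKT point of \eqref{eq.hard}. Note that $T/P=\ell\sigma/(\Gamma\epsilon)$. By Lemma~\ref{lem.reg}, $\nabla\hat f$ is $(\ell/8)$-Lipschitz continuous, and the Jacobian $\hat J$ is Lipschitz continuous with constant at most $\frac\Gamma2\cdot\frac{\lambda T}{DP}$.

Let $C'$ be a large absolute constant, and put
\[
n_s:=\lfloor T/C'\rfloor,\qquad \lambda:=\Big\lfloor\frac1{C'}\min\big\{\kappa,\ \max\{m/T,\sqrt{rP/T}\}\big\}\Big\rfloor .
\]
The bound to be proved is of order at most $(1+\lambda)T$. We choose the remaining parameters in three cases.

\textbf{Case 1:} $\lambda$ is smaller than the absolute constant required above. Use Remark~\ref{rem.trivial} with $S=n_s$. Here $\hat J$ is constant.

\textbf{Case 2:} $\lambda$ is large enough and $m/T\ge\sqrt{rP/T}$. Take $E=1$, $S=n_s$ and $D=m\lambda T/P$. Then $d=C_3S\lambda\le m/2$, and $\hat J$ is $\Gamma/(2m)$-Lipschitz continuous.

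\textbf{Case 3:} $\lambda$ is large enough and $m/T<\sqrt{rP/T}$. Take $D=\lambda T/P$, $S=\min\{\lceil D\rceil,n_s\}$ and $E=\lfloor n_s/S\rfloor$. Then $d\le2C_3\lambda^2T/P\le r/2$, and $\hat J$ is $(\Gamma/2)$-Lipschitz continuous.

In every case $d\le m-1$, and $\hat J$ has Lipschitz constants $\Gamma/2$ in the spectral norm and $r\Gamma/2$ in the nuclear norm. Also $n_s/2\le ES\le n_s$ and $(E-1)D\le n_s$. If $C'$ and then $C$ are large enough, Lemma~\ref{lem.reg} gives
\[
\hat f(0)-\inf\hat f\le\Delta,\qquad \|\nabla\hat f\|\le\sqrt{\ell\Delta}\le G,\qquad 4\sigma^2I\preceq\hat J\hat J^T\preceq\tfrac14\kappa^2\sigma^2I .
\]
By Lemma~\ref{lem.query} and Remark~\ref{rem.trivial}, finding a $(2\epsilon,\delta)$-KKT point with probability $2/3$ takes $\Omega((1+\lambda)T)$ calls.

If $L>\Gamma G/\sigma$, then $\ell/8\le L$, and we use the problem $(\hat f,\hat c)$ with all components equal to $\hat f$. If $L\le\Gamma G/\sigma$, we move the objective into a constraint:
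\[
\min_{x,\tau}\ G\tau\quad\text{s.t.}\quad\hat c(x)=0,\qquad 2\sigma\Big(\tau-\frac{\hat f(x)-\hat f(0)}G\Big)=0 .
\]
The origin is feasible, and its optimality gap is at most $\Delta$. The new row of the Jacobian has norm at most $3\sigma\le\kappa\sigma/2$ and Lipschitz constant $\sigma\ell/(4G)\le\Gamma/2$. For a multiplier $(y,y')$, the product with the transposed Jacobian is
\[
\big(\hat J^Ty-2\sigma y'\nabla\hat f/G,\ \ 2\sigma y'\big).
\]
If this vector has norm $1$, then $2\sigma|y'|\le1$ and $2\sigma\|y\|\le\sqrt2$. So all singular values are at least $2\sigma/\sqrt3\ge\sigma$, and Assumption~\ref{ass.main} holds. Since $G^2\ge T\epsilon^2$, an $(\epsilon,\delta)$-KKT point has $|G+2\sigma y'|\le\epsilon\le G/2$. Dividing $y$ by $-2\sigma y'/G\ge\frac12$ then gives a $(2\epsilon,\delta)$-KKT point of $(\hat f,\hat c)$. Each sweep of the new problem can be answered with one call, and its objective carries no information.

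In both situations, we reach exactly $m$ constraints by adding new variables $x'_j$ and constraints $\sigma x_j'=0$. This affects neither the constants nor the argument.
\end{proof}

\begin{corollary}\label{cor.main}
Fix $L,G,\sigma,\Gamma$ and $\Delta$. Let $\epsilon$ be small enough, $m\ge2$ and $C\le\kappa\le e^{1/\epsilon}$. The least number of sweeps with which a randomized algorithm can find an $(\epsilon,\epsilon^2)$-KKT point of every problem in the class, with probability at least $2/3$, is
\begin{align*}
&\Theta\big(\min\{\kappa\epsilon^{-2},\ m+\epsilon^{-2}+\sqrt m\,\epsilon^{-3/2}\}\big)&&\text{if }r=m,\\
&\Theta\big(\min\{\kappa\epsilon^{-2},\ m+\epsilon^{-2}\}\big)&&\text{if }r=1 .
\end{align*}
The hidden constants do not depend on $m$, $\kappa$, $N$ or $\epsilon$. Algorithm~\ref{alg} attains these bounds with $O(N+\sqrt N\epsilon^{-2})$ component gradients.
\end{corollary}
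\begin{proof}
For the upper bounds, use Theorem~\ref{thm.upper} with the best option, and stop the algorithm if it exceeds its budget. For $r=1$, Young's inequality gives $\epsilon^{-3/2}\sqrt{\log(2mT)}\le\epsilon^{-2}+\log^2(2mT)=O(m+\epsilon^{-2})$. For the lower bounds, decrease $L$ until $L\le\Gamma G/\sigma$, and then decrease $\Delta$ until $\ell\Delta\le G^2$. This only shrinks the class, and Theorem~\ref{thm.lower} applies.
\end{proof}

For $r=m$ and large $\kappa$, there are three regimes. If $m\le\epsilon^{-1}$, a constant number of sweeps per iteration is enough. If $m\ge\epsilon^{-3}$, the whole run costs as many sweeps as forming one Jacobian, up to a constant. In between, the term $\sqrt m\,\epsilon^{-3/2}$ dominates. For example, if $\kappa\ge m=\epsilon^{-2}$, the better of the two standard bounds is $\epsilon^{-4}$, while the optimal number of sweeps is of order $\epsilon^{-5/2}$.

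\section{Final Remarks}\label{sec.final}

We have characterized the cost of the linear algebra in equality constrained optimization, measured in Jacobian--vector products. A variance reduced SQP method attains this cost together with an $O(N+\sqrt N\epsilon^{-2})$ gradient count. The lower bound shows that, in the worst case, no scheme for recycling subspaces or updating Jacobians needs fewer products by more than a constant factor when $r=1$ or $r=m$.

For intermediate $r$, our bounds differ by a factor of at most $O(\sqrt{\log(2mT)})$. The hard problems have many more variables than constraints, and we do not know the complexity when $n$ is comparable to $m$. The method needs the constants in Assumption~\ref{ass.main} and stores a dense $m\times m$ matrix. Its numerical constants were chosen to keep the proofs short, and we have not tested it numerically. An adaptive choice of $\omega$ and a treatment of inequality constraints, where the active rows of the Jacobian can change abruptly, are natural next steps.

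\end{document}
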